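\documentclass[onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\D}{\mathcal{D}}
\newcommand{\dd}{\mathfrak{d}}
\newcommand{\hh}{\mathfrak{h}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\rot}{\mathrm{rot}}
\newcommand{\pf}{\noindent{\it Proof:~}}
\newcommand{\epf}{\hfill$\square$\medskip}

\begin{document}

\title{Approximate Controllability of Quantum Systems with Virasoro Dynamical Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies right invariant control systems with drift on the diffeomorphism group of the circle. They describe conformal field theories on a ring whose energy density is modulated. Controllability means that the reachable set is dense in the $C^\infty$ topology. For arbitrary smooth profiles and an arbitrary set of control values, we prove that a system is controllable if and only if it has no trapping arc, has no finite symmetry, and is not conjugate to a system in $su(1,1)$. We then consider one unbounded input, with real analytic profiles and a control profile whose zeros are simple. Such a system, if controllable, is controllable in arbitrarily short time exactly when the control profile is not conjugate to an element of $su(1,1)$. A similar criterion holds for several unbounded inputs whose smooth profiles have no common zero. The same criteria decide whether all conformal transformations can be implemented, approximately and up to a phase, in a unitary highest weight representation of positive central charge.
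\end{abstract}

\maketitle

\section{Introduction}\label{sec1}

On a noncompact Lie group the rank condition does not decide controllability, because the drift may be impossible to undo. Jurdjevic and Sussmann~\cite{JS} showed that it can be undone if some constant control gives a periodic trajectory. Wu, Li, Zhang and Tarn~\cite{WLZT} proved that on $SU(1,1)$ this is the only way: a system with linearly independent drift $A$ and control term $B$ is controllable exactly when some $A+uB$ is elliptic. The role of recurrence for bosonic modes was studied further in~\cite{Genoni,SB}.

The purpose of this article is to obtain necessary and sufficient conditions for the infinite dimensional extension of that problem. The algebra $su(1,1)$ consists of the three lowest Fourier modes of the vector fields on the circle. With all modes admitted, one obtains the dynamical symmetry of conformal field theory. Driven theories were first solved for $su(1,1)$ modulations~\cite{WenWu} and later for general periodic ones~\cite{LM,Fan}. We ask which evolutions a given modulation can produce.

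Let $\D$ be the group of smooth orientation preserving diffeomorphisms of $S^1=\mathbb{R}/2\pi\mathbb{Z}$. We consider
\begin{equation}\label{sys}
\dot g(t)=\Big[A+\sum_{l=1}^r u_l(t)B_l\Big]\circ g(t),\qquad g(0)=\id ,
\end{equation}
where $A,B_1,\dots,B_r$ are smooth vector fields and $u$ is piecewise constant with values in a nonempty set $\mathcal U\subseteq\mathbb R^r$. Throughout, controllability means density of the reachable set in the $C^\infty$ topology. There are two main results.

\begin{enumerate}
\item For every $\mathcal U$, the only obstructions to controllability are an arc that no control can leave, a finite symmetry, and a conjugacy into $su(1,1)$ (Theorem~\ref{main}). Ellipticity remains necessary, but it must be required of a propagator. A constant elliptic Hamiltonian need not exist.
\item Let $r=1$ and $\mathcal U=\mathbb R$, let $A$ and $B=B_1$ be real analytic, and let the zeros of $B$ be simple. A controllable system is then controllable in arbitrarily short time if and only if $B$ is not conjugate to an element of $su(1,1)$ (Theorem~\ref{strong}).
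\end{enumerate}
The first result extends to any finite number of chiralities. Short time results for smooth profiles and unbounded controls are given in Theorems~\ref{two} and~\ref{multi}. The former treats both chiralities when the zeros of $B$ are simple with distinct absolute slopes, and the latter treats several inputs without a common zero.

Earlier work on diffeomorphism groups gives sufficient conditions. It covers controls that may depend on the point~\cite{AC}, sub-Riemannian structures on $\D$ and the Virasoro group~\cite{GMV}, driftless bracket generating systems~\cite{KM,AS}, and volume preserving systems~\cite{AK}. Closest to our second result is the condition of Beauchard and Pozzoli~\cite{BP26} for small time controllability with drift, which is expressed through quadratic Lie brackets. Two results on circle dynamics are close to our first one. Giblin and Markovic~\cite{GM} classified the closed transitive groups of circle homeomorphisms that contain a nontrivial path, and their list has the same form as ours. Kleptsyn, Kudryashov and Okunev~\cite{KKO} proved that a generic finitely generated semigroup of circle diffeomorphisms is minimal or has an absorbing domain.

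Our first proof combines the recurrence argument of~\cite{JS} with the Herman--Yoccoz theorem~\cite{Herman,Yoccoz}. The second starts from conjugation of the drift by the control flow, as in~\cite{JK}; dilations were used to shorten control times in~\cite{BP24}. Here the rescaled conjugates need not have a smooth limit. We recover smooth propagators by keeping the total field elliptic and exchanging the roles of space and time.

Section~\ref{sec2} fixes the setting, and Section~\ref{sec3} proves the criteria. Section~\ref{sec4} transfers them to the quantum systems. Examples and conclusions follow in Sections~\ref{sec5} and~\ref{sec6}. Two estimates are proved in the Appendix.

\section{Preliminaries}\label{sec2}

\subsection{Quantum Control Systems on $\D$}\label{sec2.1}

Let $\dd$ be the space of smooth vector fields on $S^1$, identified with real functions. We write $e^{tX}$ for the flow of $X$ and $h_*X=(h'X)\circ h^{-1}$. We identify $su(1,1)$ with $\mathrm{span}\{1,\cos\theta,\sin\theta\}$, whose flows generate the M\"obius group $PSU(1,1)$. The elliptic elements of $su(1,1)$ are those without zeros. Accordingly, any field without zeros is called elliptic.

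Fix an irreducible unitary highest weight representation of the Virasoro algebra, with generators $L_n$ and positive central charge. The profile $X=\sum X_ne^{in\theta}$ defines the Hamiltonian $H[X]=\sum X_nL_n$. By Goodman and Wallach~\cite{GW}, with a suitable orientation of the circle, there is a homomorphism $U$ from $\D$ to the unitary group modulo phases such that $U(e^{tX})=e^{-itH[X]}$. It is continuous for the strong operator topology. Thus $U(g(t))$ is the propagator of
\begin{equation}\label{schr}
i\dot\Psi=\Big(H[A]+\sum_{l}u_l(t)H[B_l]\Big)\Psi .
\end{equation}

For $N$ chiralities we take a tensor product of $N$ such representations and read (\ref{sys}) on $\D^N$, with $A,B_l\in\dd^N$. In an ordinary theory, weighting the energy density by $X$ moves the two families of light rays with velocities $X$ and $-X$. This is the case $N=2$ with fields $(X,-X)$. Unless stated otherwise, $N=1$.

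\subsection{Controllability and the Reachable Sets}

Put $\Gamma=\{A+\sum u_lB_l: u\in\mathcal U\}$. Let $R(t)$ be the set of values $g(t)$, let $R(\le T)=\bigcup_{t\le T}R(t)$, and let $R=\bigcup_{t\ge0}R(t)$. The set $R$ is a semigroup.

\medskip\noindent{\bf Definition 1:} The system is \emph{controllable} if $R$ is dense in $\D^N$. It is \emph{strongly controllable} if $R(t)$ is dense for every $t>0$.

\medskip\noindent{\bf Definition 2:} A family $\Gamma\subseteq\dd$
\begin{itemize}
\item is \emph{trapped} if there are points $a,b$, possibly equal, with $X(a)\ge0\ge X(b)$ for all $X\in\Gamma$;
\item has a \emph{symmetry} if some $\sigma\in\D$ of finite order, $\sigma\ne\id$, satisfies $\sigma_*X=X$ for all $X\in\Gamma$;
\item is \emph{projective} if $h_*\Gamma\subseteq su(1,1)$ for some $h\in\D$.
\end{itemize}

We use the convergence of Euler's scheme, applied to jets of every order:
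\begin{equation}\label{euler}
\delta_n\to0^+,\quad (g_n-\id)/\delta_n\to X\ \text{in } C^\infty
\quad\Longrightarrow\quad g_n^{\lfloor t/\delta_n\rfloor}\to e^{tX}\ \text{in } C^\infty\quad(t\ge0).
\end{equation}
This gives Trotter's formula. In the same way, the propagator of a smooth time dependent field is a limit of products of flows. For a closed subgroup $G\subseteq\D^N$, the set of $X$ with $e^{\mathbb RX}\subseteq G$ is therefore a closed subspace invariant under $G$. Differentiating this invariance shows that it is a Lie algebra, which we call the Lie algebra of $G$.

\section{Controllability}\label{sec3}

\subsection{Properties of the Lie Algebra $\dd^N$}

Let $W$ be the complex span of the modes $e_n=e^{in\theta}$, with $[e_m,e_n]=i(n-m)e_{m+n}$. This is the Witt algebra, which is simple. The next lemma rests on classical facts about it.

\begin{lemma}\label{alg}
Let $\hh\subseteq\dd^N$ be a closed subalgebra invariant under an $N$-tuple of irrational rotations. Let $\Lambda_j$ be the union of the Fourier supports of the $j$-th components of its elements.
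\begin{itemize}
\item[i)] Either $\Lambda_j\subseteq\{0\}$, or $\Lambda_j$ is $\{0,\pm k\}$ or $k\mathbb Z$ for some $k\ge1$. If $N=1$, then $\hh$ consists of all fields with Fourier support in $\Lambda_1$.
\item[ii)] Suppose every $\Lambda_j=\mathbb Z$. Then either $\hh=\dd^N$, or there are $i\ne j$ and a rotation or reflection $\sigma$ with $X_j=\sigma_*X_i$ for all $X\in\hh$.
\end{itemize}
\end{lemma}

\pf The powers of the tuple are dense in a compact abelian group. Averaging against a character of this group maps $\hh_{\mathbb C}$ into itself, and linear combinations of such averages approximate every element. Within one factor, different modes belong to different characters. Hence $\hh_0=\hh_{\mathbb C}\cap W^N$ is dense in $\hh_{\mathbb C}$, and its $j$-th projection is spanned by the $e_n$ with $n\in\Lambda_j$.

The set $\Lambda_j$ is symmetric and contains the sum of any two distinct elements. Let $k$ be its least positive element, if there is one. Repeated subtraction of $k$ shows that $\Lambda_j\subseteq k\mathbb Z$, and that $2k\in\Lambda_j$ unless $\Lambda_j=\{0,\pm k\}$. Repeated addition of $k$ to $2k$ completes the proof of i).

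In ii), since $W$ is simple, the projection of $\hh_0$ to a pair of factors is either $W^2$ or the graph of an automorphism. Suppose it is always $W^2$. For each $j\neq i$, the elements with vanishing $j$-th component then have arbitrary $i$-th component. Their iterated brackets fill the $i$-th factor, so $\hh_0=W^N$.

Otherwise we have an automorphism that commutes with complex conjugation. Comparison of extreme degrees shows that only the multiples of $e_0$ have diagonalizable adjoint action. Comparison of eigenvalues then gives $e_0\mapsto\pm e_0$. After a reflection if necessary, $e_n\mapsto a_ne_n$, where $a_0=1$ and $a_{m+n}=a_ma_n$ for $m\ne n$. Thus $a_n=a_1^n$, and $|a_1|=1$ by reality. This is a rotation. \epf

\subsection{The Controllability Criterion}

A lift $g:\mathbb R\to\mathbb R$ of an element of $\D$ has the translation number $\rot(g)=\lim g^n(0)/2\pi n$. It is continuous in $g$ and satisfies
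\begin{equation}\label{rot}
\rot(g^n)=n\,\rot(g),\qquad |g(x)-x-2\pi\,\rot(g)|<2\pi\quad(x\in\mathbb R).
\end{equation}
The Herman--Yoccoz theorem~\cite{Herman,Yoccoz} states that an element of $\D$ with Diophantine translation number is conjugate in $\D$ to a rotation. Almost every real number is Diophantine.

For $\Gamma\subseteq\dd^N$, write $\Gamma_j$ for the family of $j$-th components.

\begin{theorem}\label{rec}
The following conditions are equivalent:
\begin{itemize}
\item[i)] no $\Gamma_j$ is trapped;
\item[ii)] some element of $R$ is conjugate in $\D^N$ to a tuple of irrational rotations.
\end{itemize}
When they hold, $\overline R$ is a group.
\end{theorem}

\pf If $\Gamma_j$ is trapped, the $j$-th component of each element of $R$ maps the arc $[a,b]$ into itself, and so has a fixed point. Thus ii) implies i).

Assume i), and let $\widetilde R$ be the semigroup generated by the flows lifted to $\mathbb R$. Fix $j$. Either at every point some field of $\Gamma_j$ is positive, or at every point some field is negative. In the first case the orbit of $0$ is unbounded above, since a field that is positive at its supremum would carry nearby points past it. The second case is symmetric. By (\ref{rot}), the $j$-th coordinate of $\rot:\widetilde R\to\mathbb R^N$ is not identically zero.

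Let $E$ be the span of $\rot(\widetilde R)$. Choose $g_1,\dots,g_m\in\widetilde R$ whose translation vectors form a basis of $E$. Shrinking the durations of its control gives a path $g_i(s)$ in $\widetilde R$, $0\le s\le1$, from $\id$ to $g_i$. Extend it by $g_i(n+s)=g_i^ng_i(s)$. Given any $g\in\widetilde R$, define the continuous map
\[
\Phi:[0,\infty)^m\to E,\qquad \Phi(s)=\rot\big(g_1(s_1)\cdots g_m(s_m)g\big).
\]
In the chosen basis, (\ref{rot}) gives $|\Phi(s)-s|_\infty\le C$. If all $y_i\ge C$, the map $s\mapsto y+s-\Phi(s)$ sends the cube $y+[-C,C]^m$ into itself. By Brouwer's theorem, $y$ is a value of $\Phi$.

The image of $\Phi$ therefore contains an open subset of $E$. No coordinate of $\mathbb R^N$ vanishes identically on $E$, so almost every point of $E$ has $N$ Diophantine coordinates. By the Herman--Yoccoz theorem there is $f\in R$ such that $fg$ is conjugate to a tuple of irrational rotations. This proves ii). Moreover $(fg)^{n}\to\id$ along a sequence $n\to\infty$, so that
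\[
g^{-1}=\lim\,(fg)^{n-1}f\in\overline R .
\]
As $g$ was arbitrary, $\overline R$ is a group. \epf

Let $\D_k$ be the centralizer in $\D$ of the rotation by $2\pi/k$. Let $\mathcal P_k\subset\D_k$ be the $k$-fold cover of $PSU(1,1)$ generated by the fields $1,\cos k\theta,\sin k\theta$.

\begin{theorem}\label{main}
Let the fields be smooth and $\mathcal U$ arbitrary. System (\ref{sys}) is controllable on $\D^N$ if and only if
\begin{itemize}
\item[i)] no $\Gamma_j$ is trapped;
\item[ii)] no $\Gamma_j$ has a symmetry;
\item[iii)] no $\Gamma_j$ is projective;
\item[iv)] for $i\ne j$, no diffeomorphism $\sigma$ of either orientation satisfies $X_j=\sigma_*X_i$ for all $X\in\Gamma$.
\end{itemize}
If one condition fails, $R$ is not even dense in the uniform topology. If $N=1$ and i) holds, then $\overline R$ is conjugate to the rotation group, to some $\mathcal P_k$, or to some $\D_k$.
\end{theorem}

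\pf If a condition fails, then for all $g\in R$ the component $g_j$, respectively, maps a fixed arc into itself, commutes with $\sigma$, preserves cross ratios in a fixed coordinate, or equals $\sigma g_i\sigma^{-1}$. Each property defines a proper subset of $\D^N$ that is closed in the uniform topology.

Assume i). By Theorem~\ref{rec}, after a conjugation, $\overline R$ is a group containing a tuple of irrational rotations. Its Lie algebra $\hh$ contains $\Gamma$ and satisfies the hypothesis of Lemma~\ref{alg}.

For $N=1$, the possible algebras are those of the listed closed groups. Every element of such a group is joined to $\id$ by a smooth path in the group, and so is a limit of products of flows from its algebra. This proves the last assertion. For general $N$, conditions ii) and iii) force $\Lambda_j=\mathbb Z$. Condition iv) then gives $\hh=\dd^N$, whence $\overline R=\D^N$. \epf

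\noindent{\bf Remark:} For $N=1$ and $\mathcal U=\mathbb R^r$, condition i) says that $A$ has one strict sign on the common zeros of the $B_l$. It holds if there are none. For one input with $|u|\le C$, it says that $A+C|B|>0$ everywhere or $A-C|B|<0$ everywhere. For $\mathcal U=\mathbb R$ and $A,B\in su(1,1)$, inspection of the normal forms $B=1$, $\sin\theta$, $1-\cos\theta$ shows that it is the elliptic condition of~\cite{WLZT}.

\subsection{Strong Controllability for the Single-Input Case}

For the rest of Section~\ref{sec3}, $\mathcal U=\mathbb R^r$. Define the \emph{cost}
\[
\ell(g)=\inf\{T\ge0:\ g\in\overline{R(\le T)}\}\in[0,\infty].
\]
It is subadditive and lower semicontinuous. Strong controllability is equivalent to $\ell\equiv0$. Indeed, if $\ell\equiv0$, we approximate $e^{-tA}g$ in a time $s\to0$ and then apply $u=0$ for the time $t-s$.

\begin{lemma}\label{speed}
If $\{B_1,\dots,B_r\}$ is projective, no $R(\le T)$ is dense in $\D$, even in the uniform topology.
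\end{lemma}

\pf Take $B_l\in su(1,1)$. The logarithm of the cross ratio of four points is a signed sum of four terms $\log|\sin\frac{\theta_i-\theta_j}2|$. The control fields preserve this sum. Along $A$, each term has derivative $\frac12(A(\theta_i)-A(\theta_j))\cot\frac{\theta_i-\theta_j}2$, which is bounded by $\|A'\|_\infty$. The sum thus changes by at most $4T\|A'\|_\infty$, whereas $\D$ can change it by arbitrarily large amounts. \epf

Now let $r=1$. Since $e^{\delta(A+sB/\delta)}\to e^{sB}$ as $\delta\to0$, we have $\ell(e^{sB})=0$. Put $A_s=(e^{-sB})_*A$, so that $\ell(e^{tA_s})\le t$. A finite sum
\[
a_0B+\sum_{i\ge1}a_iA_{s_i},\qquad a_0\in\mathbb R,\quad a_i\ge0\ \ (i\ge1),
\]
is called \emph{available at the price} $\sum_{i\ge1}a_i$. If the coefficients depend smoothly on time, Trotter's formula bounds the cost of the propagator by the time integral of the price.

A positive field $Y$ is \emph{normalized} if its period $\int_0^{2\pi}d\theta/Y$ equals $2\pi$. Its \emph{frame} is then $h_Y(\theta)=\int_0^\theta d\theta'/Y$, and $(h_Y)_*Y=1$. Any positive field becomes normalized on multiplication by its period divided by $2\pi$.

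Write $|f|_k=\|\log f'\|_{C^k}$. A subset of $\D$ on which every $|\cdot|_k$ is bounded is relatively compact. The identity $\log(f_n\cdots f_1)'=\sum_j(\log f_j')\circ f_{j-1}\cdots f_1$ gives, by induction on $k$,
\begin{equation}\label{comp}
\sum_j|f_j|_k\le C_0\quad\Longrightarrow\quad |f_n\cdots f_1|_k\le C(k,C_0)\sum_j|f_j|_k .
\end{equation}

The next two lemmas are proved in the Appendix. Their constants do not involve any spatial derivative of the fields.

\begin{lemma}\label{slow}
Let $Y,\widetilde Y$ be normalized and available at prices at most $\tau$, with $C_0^{-1}\le\widetilde Y/Y\le C_0$. For each $L\ge1$ there is $P\in\D$ such that $\ell(P)\le L\tau$ and
\[
|h_{\widetilde Y}Ph_Y^{-1}|_k\le C(k,C_0)/L\qquad\text{for all }k .
\]
\end{lemma}

For $a\in C_c^\infty((0,2\pi))$, put $(a\star z)(\theta)=\int_0^{2\pi}a(t)z(\theta+t)\,dt$. This is a smooth function even if $z$ is only a measure. For smooth $z$, let $G_z(a)\in\D$ be the propagator of $1+a(t)z(\theta)$ over $0\le t\le2\pi$. Then $G_z(0)=\id$, and the derivative of $G_z$ at $0$ is $a\mapsto a\star z$.

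\begin{lemma}\label{pulse}
Fix $C_0$ and a finite dimensional space of functions $a$. For $a$ in a small ball of this space and $|z|\le C_0$, the map $(a,\theta)\mapsto G_z(a)(\theta)$ is bounded in each $C^k$ norm, uniformly in $z$. In each of these norms it is Lipschitz in $z$ with respect to the $L^1$ distance.
\end{lemma}

Consider normalized fields $Y_n$ with frames $h_n$, available at positive prices $\tau_n\to0$. Call the sequence \emph{accessible} if the following holds for every $T>0$: for all large $n$ there are $P_n,Q_n$ of cost at most $T$ such that $h_nP_n$ and $Q_nh_n^{-1}$ stay in a compact subset of $\D$. Subsequences of an accessible sequence are accessible.

Let $\mathcal G$ be the set of limits of sequences $g_n\in\D$ with $\ell(h_n^{-1}g_nh_n)\to0$. It is a closed semigroup. We call the Lie algebra $\hh$ of $\mathcal G\cap\mathcal G^{-1}$ the \emph{limit algebra}. By (\ref{euler}),
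\begin{equation}\label{acc}
\delta_n\to0^+,\quad (g_n-\id)/\delta_n\to X,\quad \ell(h_n^{-1}g_nh_n)=o(\delta_n)
\quad\Longrightarrow\quad e^{tX}\in\mathcal G\quad(t\ge0).
\end{equation}
Suppose that $Y_n+aZ_n$ is available at a price at most $2\tau_n$ for every real $|a|\le1$. If the fields $z_n=(h_n)_*Z_n$ are uniformly bounded and converge to $z$ in $L^1$, we call $z$ a \emph{limit profile}.

\begin{lemma}\label{limit}
The limit algebra contains the constant fields, and contains $a\star z$ for every limit profile $z$ and every $a\in C_c^\infty((0,2\pi))$. If the sequence is accessible and $\hh=\dd$, the system is strongly controllable.
\end{lemma}

\pf In the frame $h_n$, the flow $e^{tY_n}$ with $0\le t\le2\pi$ gives every rotation, at cost at most $2\pi\tau_n$. Next put $\delta_n=\sqrt{\tau_n}$. By Lemma~\ref{pulse},
\[
G_{z_n}(\pm\delta_na)=\id\pm\delta_n\,a\star z_n+O(\delta_n^2),
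\]
and $a\star z_n\to a\star z$ in $C^\infty$. The cost is $O(\tau_n)$, so (\ref{acc}) applies with both signs.

If $\hh=\dd$, then $\mathcal G=\D$. Fix $T$ and pass to a subsequence along which $h_nP_n\to P$ and $Q_nh_n^{-1}\to Q$. Given $f\in\D$, choose $g_n\to Q^{-1}fP^{-1}$ as in the definition of $\mathcal G$. Then $Q_n(h_n^{-1}g_nh_n)P_n\to f$, so $\ell(f)\le T$. \epf

In particular, Lemma~\ref{alg} applies to $\hh$, and its set $\Lambda_1$ contains the Fourier support of every limit profile.

We now construct an accessible sequence. Assume that $B$ has zeros, that all are simple, and that $A$ has one strict sign on them. After a reflection the sign is positive.

Let $I$ be an arc between consecutive zeros, and let $\varepsilon$ be the sign of $B$ on $I$. One endpoint $p$ has $B'(p)=-\lambda<0$, and the other endpoint $q$ has $B'(q)=\mu>0$. Choose a coordinate $w\in\mathbb R$ on $I$ with $B=\partial_w$, and put $f_I=A/B$. Then $A_s=f_I(w+s)B$ on $I$.

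Near $p$ and $q$ there are smooth coordinates $x$ and $y$, with derivative $1$ at these points, in which $B=-\lambda x\partial_x$ and $B=\mu y\partial_y$. Extend them over $I$ by the flow of $B$. Define $\alpha,\beta>0$ by
\begin{equation}\label{ab}
\alpha e^{\lambda w}=\frac{A(p)}{\lambda|x|},\qquad \beta e^{-\mu w}=\frac{A(q)}{\mu|y|}.
\end{equation}
These are the polar parts of $\varepsilon A/B$. Therefore
\begin{equation}\label{exp}
\varepsilon f_I(w)=\alpha e^{\lambda w}+\beta e^{-\mu w}+\xi_I(w),
\end{equation}
where $\xi_I$ has finite limits at $\pm\infty$. Put
\[
\kappa_I=\frac{2\lambda\mu}{\lambda+\mu},\qquad K=\alpha^{\mu/(\lambda+\mu)}\beta^{\lambda/(\lambda+\mu)},\qquad \kappa=\min_I\kappa_I .
\]
The number $K$ does not depend on the origin of $w$. We call $(\varepsilon,\lambda,\mu,K)$ the \emph{label} of $I$, and we call $I$ \emph{slow} if $\kappa_I=\kappa$. We place $\theta=0$ at the initial point of a slow arc.

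\begin{lemma}\label{labels}
Let $A,B$ be smooth and satisfy the assumptions just made. The system is strongly controllable, except possibly in the following two cases:
\begin{itemize}
\item[(P)] the cyclic sequence of labels of the slow arcs is invariant under a nontrivial cyclic shift;
\item[(M)] there are exactly two slow arcs, with labels $(+,\kappa,\kappa,K)$ and $(-,\kappa,\kappa,K)$.
\end{itemize}
\end{lemma}

\pf Let $s\to\infty$ through the integers. On each arc put
\begin{equation}\label{E}
E_s(w)=\alpha e^{\lambda(s+w)}+\beta e^{\mu(s-w)}=Ke^{\kappa_Is}\big(e^{\lambda v}+e^{-\mu v}\big).
\end{equation}
Here $v=w-w_s$, and $w_s=\frac{\mu-\lambda}{\lambda+\mu}s+O(1)$ is the point where the two terms agree. Since $2\lambda,2\mu>\kappa$, expansion (\ref{exp}) gives, uniformly in $w$,
\begin{equation}\label{approx}
\varepsilon f_I(w+s)=\alpha e^{\lambda(s+w)}+O(e^{-\kappa s}E_s),\qquad
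\varepsilon f_I(w-s)=\beta e^{\mu(s-w)}+O(e^{-\kappa s}E_s).
\end{equation}
Thus $A_s+A_{-s}$ is positive on every arc for large $s$. It is also positive at the zeros of $B$. Its flow crosses $I$ in the time $(1+O(e^{-\kappa s}))\int dw/E_s$, and the integral is a constant times $e^{-\kappa_Is}$. Its normalization is therefore
\[
Y_s=c_s(A_s+A_{-s}),\qquad c_se^{\kappa s}\to c>0 .
\]

The ratios $Y_{s+1}/Y_s$ are uniformly bounded above and below. Apply Lemma~\ref{slow} with $L=j^2$ to pass between $Y_j$ and $Y_{j+1}$, in either direction, for $s_0\le j<s$. By (\ref{comp}), the products of these steps, read in the frames, are bounded in every $|\cdot|_k$. Their cost is at most $C\sum_{j\ge s_0}j^2e^{-\kappa j}$, which is arbitrarily small for large $s_0$. Hence $(Y_s)$ is accessible.

Let $\varphi_s=(h_s)_*(c_sA_s)$ and $\psi_s=(h_s)_*B$. They are uniformly bounded by (\ref{approx}). The images under $h_s$ of the arcs that are not slow shrink to points. The images of the slow arcs converge to intervals $J_I$ that partition the circle. So $\varphi_s$ and $\psi_s$ converge in $L^1$ to limit profiles, given on $J_I$ by
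\[
\varphi=\frac{e^{\lambda v}}{e^{\lambda v}+e^{-\mu v}},\qquad
\psi=\frac{d\theta}{dv}=\frac{\varepsilon}{cK(e^{\lambda v}+e^{-\mu v})}.
\]
Eliminating $v$, and writing $\rho=\lambda/(\lambda+\mu)$, we obtain
\begin{equation}\label{prof}
\psi=\frac{\varepsilon}{cK}\,\varphi^{1-\rho}(1-\varphi)^{\rho},\qquad
\varphi'=\varepsilon cK(\lambda+\mu)\,\varphi^{\rho}(1-\varphi)^{1-\rho}.
\end{equation}
The function $\psi$ is continuous, and its zeros are the endpoints of the $J_I$. On each $J_I$, the function $\varphi$ runs monotonically between $0$ and $1$. Since $\rho$ and $\kappa$ determine $\lambda$ and $\mu$, the two profiles determine the label of each interval.

Suppose $\hh\ne\dd$. By Lemma~\ref{alg}, either both profiles have period $2\pi/k$ for some $k\ge2$, or both belong to $su(1,1)$. The first alternative gives (P). In the second, $\psi$ has at most two zeros and $\varphi$ is continuous, so there are two intervals, of opposite signs. Moreover $\varphi=\frac12(1\pm\cos\theta)$, so $|\varphi'|=\sqrt{\varphi(1-\varphi)}$. Then (\ref{prof}) gives (M). Outside these cases $\hh=\dd$, and Lemma~\ref{limit} applies. \epf

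\begin{theorem}\label{strong}
Let $r=1$ and $\mathcal U=\mathbb R$. Let $A,B$ be real analytic, and let all zeros of $B$ be simple. System (\ref{sys}) is strongly controllable on $\D$ if and only if it is controllable and $B$ is not projective.
\end{theorem}

\pf Necessity is Lemma~\ref{speed}. Conversely, $B$ has zeros, because a field without zeros is conjugate to a constant. By Theorem~\ref{main}, $A$ has one strict sign on them and $\{A,B\}$ has no symmetry. It remains to treat the two cases left by Lemma~\ref{labels}.

\medskip\noindent{\it Case (M).} Suppose first that $B$ has only two zeros. The coordinates $x$ and $y$ are then defined on $S^1\setminus\{q\}$ and $S^1\setminus\{p\}$. Their product is a negative constant on each arc. By (\ref{ab}), equality of the two numbers $K$ means that these constants agree. So $x$ identifies the circle smoothly with the projective line, and $B=-\kappa x\partial_x$ is projective. This is excluded.

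Hence some arcs are not slow. Let $\kappa'$ be the least of their exponents $\kappa_I$. One of them shares an endpoint with a slow arc, and $|B'|=\kappa$ at that endpoint. Therefore $\kappa<\kappa'<2\kappa$. With $\eta=e^{-(\kappa'-\kappa)s}$ this gives
\begin{equation}\label{gain}
se^{-\kappa s}=o(\eta).
\end{equation}

The images of the arcs that are not slow have total length comparable to $\eta$. They form at most two gaps, lying within $O(\eta)$ of the points where the sinusoid $\varphi$ equals $0$ or $1$. On a slow arc, (\ref{approx}) shows that $h_s$ and $\varphi_s\circ h_s$, as functions of $v$, differ from their limits by $O(\eta)$. As $\varphi$ is Lipschitz, $\varphi_s-\varphi=O(\eta)$ uniformly outside the gaps. Consequently $\|\varphi_s-\varphi\|_{L^1}=O(\eta)$. Along a subsequence, $(\varphi_s-\varphi)/\eta$ converges weakly to a signed measure $\nu$.

Consider a gap containing the image of an arc with $\kappa_I=\kappa'$. Throughout the gap, $-o(1)\le\varphi_s\le1+o(1)$. The image of the part $|v|\le1$ of that arc has length comparable to $\eta$, and there $\varphi_s$ stays away from $0$ and $1$. The integral of $\varphi_s-\varphi$ over the gap thus has modulus at least a positive multiple of $\eta$. It follows that $\nu$ has an atom, and so has a nonzero Fourier coefficient of order at least two.

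Choose $a_0\in C_c^\infty((0,2\pi))$ with $a_0\star\varphi=0$ and $a_0\star\nu\notin su(1,1)$. Choose $a_1,a_2,a_3$ such that the $a_i\star\varphi$ form a basis of $su(1,1)$. On the span of these four functions, $G_\varphi$ takes values in $PSU(1,1)$ and is a submersion at $0$. Hence there is a curve $a(t)=ta_0+O(t^2)$ with $G_\varphi(a(t))=\id$.

By Lemma~\ref{pulse}, $G_{\varphi_s}-G_\varphi$ is $O(\eta)$ in every $C^k$ norm in $(a,\theta)$. It vanishes at $a=0$. Taylor's formula gives
\[
G_{\varphi_s}(a(t))=\id+t\,a_0\star(\varphi_s-\varphi)+O(t^2\eta).
\]
This pulse costs $O(e^{-\kappa s})$. Take $t=\pm1/s$ and $\delta_s=\eta/s$. By (\ref{gain}) and (\ref{acc}), the limit algebra of the subsequence contains $a_0\star\nu$. It also contains $su(1,1)$, so it equals $\dd$ by Lemma~\ref{alg}. Lemma~\ref{limit} concludes this case.

\medskip\noindent{\it Case (P).} Every label of a slow arc now occurs at least twice. We shall separate equal labels by bringing the flow almost to rest on the corresponding arcs.

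The construction of $(Y_s)$ applies equally to $A_s+bA_{-s}$ for a fixed $b>0$, with $\beta$ replaced by $b\beta$ in $E_s$. On a slow arc, the minimum of $E_s$ becomes
\[
e^{\kappa s}Kb^{\rho}\min_v\big(e^{\lambda v}+e^{-\mu v}\big).
\]
Choose $b$ so that two such minima agree only if the triples $(\lambda,\mu,K)$ agree. This excludes finitely many $b$. Fix a sign $\varepsilon$ that occurs among the slow arcs. Let $\mathcal I$ be the set of slow arcs of this sign on which the minimum is least, and call this least value $m$. It is a constant times $e^{\kappa s}$.

The set $\mathcal I$ contains at least two arcs, all with the same label. Choose their origins of $w$ so that they share $\alpha$ and $\beta$. They then share $E_s$ and its minimum point $w^*$.

The functions $f_I$, $I\in\mathcal I$, are pairwise different. Otherwise the map from one arc to another that preserves $w$ would preserve orientation, $A$ and $B$. It would then preserve the positive analytic field $\sqrt{A^2+B^2}$. In the analytic coordinate where that field is constant, the map is the restriction of a nontrivial rotation. By analyticity this rotation preserves $A$ and $B$ everywhere. It permutes the zeros of $B$, so it has finite order and is a symmetry, which is excluded.

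By analyticity we may thus choose $w_0$ with the $f_I(w_0)$ pairwise distinct. Then choose $t>0$ such that the numbers
\[
d_I=\xi_I(+\infty)+b\,\xi_I(-\infty)+t\varepsilon f_I(w_0),\qquad I\in\mathcal I,
\]
are pairwise distinct. Put $\gamma_0=1-\min d_I$ and $s'=w_0-w^*$. Since $\limsup|s'|/s<1$, we have $f_I(w+s')=o(E_s)$ uniformly on every arc. Consider the available fields
\[
X_\gamma=A_s+bA_{-s}+tA_{s'}-\varepsilon(m-\gamma)B,\qquad \gamma_0\le\gamma\le m .
\]
On $I\in\mathcal I$, for bounded $\zeta=w-w^*$, expansion (\ref{exp}) gives
\begin{equation}\label{neck}
X_\gamma/|B|=E_s-m+\gamma+d_I+t\varepsilon\big(f_I(w_0+\zeta)-f_I(w_0)\big)+o(1).
\end{equation}
Outside any fixed neighborhood of $\zeta=0$, the difference $E_s-m$ is comparable to $E_s$. The same is true on the other arcs of sign $\varepsilon$. On the arcs of sign $-\varepsilon$, the last term of $X_\gamma$ adds a nonnegative quantity $O(E_s)$ to $X_\gamma/|B|$. So for large $s$, uniformly in $w$ and $\gamma$,
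\begin{equation}\label{size}
X_\gamma/|B|\asymp
\begin{cases}
1+\gamma-\gamma_0+E_s-m&\text{on arcs in }\mathcal I,\\
E_s&\text{on all other arcs.}
\end{cases}
\end{equation}
Thus $X_\gamma$ is positive. Since $E_s-m$ is at least a positive multiple of $m\zeta^2$ on the arcs of $\mathcal I$, the period of $X_\gamma$ is $O(m^{-1/2})$. Its normalization has price $O(e^{-\kappa s/2})$.

The field $X_m$ is comparable to $A_s+bA_{-s}$. By (\ref{size}), repeatedly halving $1+\gamma-\gamma_0$ leads from $X_m$ to $X_{\gamma_0}$ in $O(s)$ steps of bounded ratio. Apply Lemma~\ref{slow} to each step with $L=s^2$. The bounds on $|\cdot|_k$ sum to $O(1/s)$, and the costs sum to $O(s^3e^{-\kappa s/2})$. Since $(Y_s)$ is accessible, the normalizations of $X_{\gamma_0}$ also form an accessible sequence.

In their frames, the functions $\varepsilon B/X_{\gamma_0}$ represent multiples of $B$, and they are uniformly bounded by (\ref{size}). Put $\gamma_I=\gamma_0+d_I\ge1$ and $x=\zeta\sqrt{E_s''(w^*)/2}$. By (\ref{neck}), $X_{\gamma_0}/|B|\to\gamma_I+x^2$ locally uniformly in $x$. By (\ref{size}) and dominated convergence, the images of the arcs of $\mathcal I$ converge to intervals that partition the circle. We obtain the limit profile given on these intervals by
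\[
z=\frac1{\gamma_I+x^2},\qquad d\theta=\mathrm{const}\cdot\frac{dx}{\gamma_I+x^2},\qquad x\in\mathbb R .
\]
It is continuous, nonnegative and nonzero, and it has at least two zeros, so it is not in $su(1,1)$. It attains its maximum only once, so it has no period $2\pi/k$ with $k\ge2$. Lemmas~\ref{alg} and~\ref{limit} finish the proof. \epf

Table~I collects the results for one input. Each row assumes that the earlier rows do not apply.

\begin{center}
\begin{tabular}{l|l}
\multicolumn{2}{c}{Table I. One unbounded input, $A$ and $B$ analytic, all zeros of $B$ simple.}\\
\hline\hline
$A$ does not have one strict sign on the zeros of $B$ & Uncontrollable\\
$\{A,B\}$ has a symmetry or is projective & Uncontrollable\\
$B$ is projective & Controllable, but not strongly\\
Otherwise & Strongly controllable\\
\hline\hline
\end{tabular}
\end{center}

When the absolute slopes at the zeros are distinct, analyticity is not needed and both chiralities can be controlled together.

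\begin{theorem}\label{two}
Let $A,B$ be smooth. Suppose that $B$ has zeros, that the values of $|B'|$ at them are nonzero and pairwise distinct, and that $A$ has one strict sign on them. Then the system with fields $(A+uB,-A-uB)$, $u\in\mathbb R$, is strongly controllable on $\D^2$.
\end{theorem}

\pf Conjugate the second factor by $\iota(\theta)=-\theta$, so that the fields become $(X,X\circ\iota)$. Conjugation of the drift by the control flow gives $(A_s,A_{-s}\circ\iota)$. Hence $(Y_s,Y_s\circ\iota)$ is available at the price $2c_s$, and both components are normalized. The interpolation that proves Lemma~\ref{slow} keeps this form, and Lemma~\ref{pulse} applies to each component. The proofs of Lemmas~\ref{limit} and~\ref{labels} therefore give an accessible sequence on $\D^2$. Its limit algebra contains $(1,1)$ and the convolutions of the profiles
\[
\big(\varphi,(1-\varphi)\circ\iota\big),\qquad (\psi,\psi\circ\iota).
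\]
Distinct absolute slopes exclude (P) and (M), so $\Lambda_1=\Lambda_2=\mathbb Z$.

Suppose the limit algebra is not $\dd^2$. By Lemma~\ref{alg} it lies in the graph of some $\sigma_*$, and $\sigma$ is a rotation because $(1,1)$ belongs to the graph. Then some reflection preserves $\psi$ and exchanges $\varphi$ with $1-\varphi$. By (\ref{prof}), it sends an interval with parameters $(\lambda,\mu)$ to one with parameters $(\mu,\lambda)$. An attracting zero and a repelling zero of $B$ would then have the same $|B'|$, which is a contradiction. The argument of Lemma~\ref{limit} now gives $\ell\equiv0$ on $\D^2$. \epf

\noindent{\bf Remark:} For $A=1$ and $B=\sin\theta$ we have $A_s+A_{-s}=2\cosh(s)A$. On $SU(1,1)$ itself, this identity makes every $R(t)$, $t>0$, dense. As $R(t/2)$ has interior points by the rank condition, $R(t)=R(t/2)R(t/2)=SU(1,1)$. So the statement in~\cite{WLZT} that one input never gives strong controllability on $SU(1,1)$ does not hold for this system.

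\subsection{Strong Controllability for the Multi-Input Case}

\begin{theorem}\label{multi}
Let $\mathcal U=\mathbb R^r$, let the fields be smooth, and suppose that $B_1,\dots,B_r$ have no common zero. System (\ref{sys}) is strongly controllable on $\D$ if and only if $\{A,B_1,\dots,B_r\}$ has no symmetry and $\{B_1,\dots,B_r\}$ is not projective.
\end{theorem}

\pf Necessity follows from Theorem~\ref{main} and Lemma~\ref{speed}.

Conversely, $\ell$ vanishes on the closed group $G$ generated by the control flows. Apply Theorem~\ref{main} to the span of the $B_l$, which is neither trapped nor projective. After a conjugation, either $G=\D$ and we are done, or $\mathcal P_k\subseteq G\subseteq\D_k$ with $k\ge2$.

For each divisor $d>1$ of $k$ there is $\theta_d$ with $A(\theta_d+2\pi/d)\ne A(\theta_d)$, since there is no symmetry. Take a generic convex combination of the fields $A(\cdot+\theta_d)$ and add a large constant. This gives a positive field $\widetilde A$ with $\widetilde A(2\pi/d)\ne\widetilde A(0)$ for all these $d$. By Trotter's formula, $\ell(e^{t(\widetilde A+u\sin k\theta)})\le t$. It suffices to show that Lemma~\ref{labels} has no exception for the pair $(\widetilde A,\sin k\theta)$.

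All $2k\ge4$ arcs are slow, so (M) fails. Put $a_j=\widetilde A(\pi j/k)$. By (\ref{ab}), the value of $K^2$ on the $j$-th arc is a fixed multiple of $a_ja_{j+1}$. A shift that preserves the labels is even, because the signs alternate. Hence (P) would give $a_ja_{j+1}=a_{j+n}a_{j+n+1}$ for all $j$, where $n=2k/d$ for one of the divisors $d$. The ratio $a_{j+n}/a_j$ is then the same for all even $j$. Its product over $j=0,n,\dots,(d-1)n$ is $1$, so $a_n=a_0$. This contradicts the choice of $\widetilde A$. \epf

\section{Relation Between Systems on $\D^N$ and Quantum Systems}\label{sec4}

Let $U$ be a tensor product of $N$ representations as in Section~\ref{sec2.1}. Call the quantum system controllable if every $U(g)$, $g\in\D^N$, is a strong limit of its propagators up to phases. Call it strongly controllable if the propagators at any prescribed time $t>0$ suffice.

\begin{theorem}\label{quantum}
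Under their respective hypotheses, the criteria of Theorems~\ref{main}, \ref{strong} and~\ref{multi} are necessary and sufficient for the quantum system, and the condition of Theorem~\ref{two} is sufficient.
\end{theorem}

\pf Sufficiency follows from the continuity of $U$. The obstructions in Theorem~\ref{main} and Lemma~\ref{speed} hold in the uniform topology. For necessity it is thus enough to show that $U(g_n)\to1$ implies $g_n\to\id$ uniformly.

Divide the circle into finitely many short open arcs. An orientation preserving homeomorphism under which each arc meets its image is uniformly close to $\id$, since it preserves cyclic order. So if some component of $g_n$ does not tend to $\id$, there is an arc $I$ that this component moves off itself for infinitely many $n$.

Choose noncommuting $f,h$ in that factor, both supported in $I$. For those $n$, the element $g_nfg_n^{-1}$ commutes with $h$. In the limit, $U(fhf^{-1}h^{-1})=1$. But $\D$ is simple~\cite{Thurston} and $U$ is nontrivial on each factor, so $U$ is injective on each factor. This is a contradiction. \epf

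In particular, a controllable system steers any Virasoro coherent state arbitrarily close to any other, up to a phase. These states form the orbit of the highest weight vector under $U$.

\section{Examples}\label{sec5}

\noindent{\bf Example 1:} Let $A=\cos2\theta$, $B=\sin\theta$ and $\mathcal U=\mathbb R$. The field $A+uB$ equals $1$ at $\theta=0$ and $-1\pm u$ at $\theta=\pm\pi/2$. So no constant control is elliptic.

Nevertheless $A=1$ at both zeros of $B$, so the system is not trapped. A symmetry would fix the only repelling zero of $B$, and an element of $\D$ of finite order with a fixed point is the identity. The family is not projective, because $A$ has four zeros. By Theorem~\ref{main} the system is controllable. By Lemma~\ref{speed} it is not strongly controllable.

\medskip\noindent{\bf Example 2:} Take a homogeneous theory with both chiralities, and weight its energy density by
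\[
1+u(t)\Big(\sin\theta+\frac14\sin2\theta\Big).
\]
Here $B=\sin\theta\,(1+\frac12\cos\theta)$ vanishes only at $0$ and $\pi$, with slopes $3/2$ and $-1/2$. By Theorems~\ref{two} and~\ref{quantum}, one unbounded input approximates every pair of left and right conformal transformations in any prescribed time. Conditions ii)--iv) of Theorem~\ref{main} depend only on the span of $\Gamma$, and $A=1$ ensures i). The system therefore remains controllable under any bound $|u|\le C$ with $C>0$. Without the second harmonic, each chirality would stay in $PSU(1,1)$.

\section{Conclusion}\label{sec6}

We have characterized approximate controllability for all smooth systems of the form (\ref{sys}) on finite products of the diffeomorphism group of the circle. With one unbounded input, analytic profiles and simple zeros, a controllable system on $\D$ fails to be strongly controllable exactly when its control term is conjugate into $su(1,1)$. The quantum statements concern the conformal transformations, and not all unitary operators on the Hilbert space. For one input, we have not decided strong controllability in general when $B$ has multiple zeros, or when the profiles are not analytic and case (P) occurs.

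\appendix
\section*{Appendix}

We prove Lemmas~\ref{slow} and~\ref{pulse} by taking $\theta$ as the independent variable. Let $X(t,\theta)>0$ be smooth, equal to a normalized field $Y$ for $t\le0$ and to a normalized field $\widetilde Y$ for $t\ge L$. Let $P$ be its propagator over $[0,L]$, and put $\omega=1/X$. The trajectory that passes through $0$ at time $t$ reaches $\theta$ at the time $\Theta(t,\theta)$ determined by
\begin{equation}\label{side}
\partial_\theta\Theta=\omega(\Theta,\theta),\qquad \Theta(t,0)=t .
\end{equation}
Let $F(t)=\Theta(t,2\pi)$ be the return map.

The trajectory with frame coordinate $\theta\ge0$ at time $0$ passed through the origin at time $-\theta$. Its later passages occur at the times $F^n(-\theta)$. Hence, as soon as $F^n(-4\pi)\ge L$,
\begin{equation}\label{ret}
h_{\widetilde Y}Ph_Y^{-1}(\theta)=L-F^n(-\theta)\pmod{2\pi},\qquad 0\le\theta\le4\pi .
\end{equation}

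Differentiating (\ref{side}) in $t$, or in a parameter, produces no $\theta$-derivative of $\omega$. By Gronwall's inequality and induction on the order, all such derivatives of $\Theta$ are bounded in terms of the integrals $\int_0^{2\pi}\sup|\partial^j\omega|\,d\theta$. Here the derivatives and the supremum are taken in $t$ and the parameters.

\medskip\noindent{\it Proof of Lemma~\ref{slow}:} Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Let $X(t,\cdot)$ be the normalization of $(1-\chi(t/L))Y+\chi(t/L)\widetilde Y$. By convexity of $1/x$, the normalizing factor is at most $1$. So $\ell(P)\le L\tau$.

The bound on $\widetilde Y/Y$ gives
\[
\omega\ge\frac1{CY},\qquad |\partial_t^j\omega|\le\frac{C_j}{L^{j}\,Y},\qquad \int_0^{2\pi}\omega(t,\theta)\,d\theta=2\pi ,
\]
with constants depending only on $j$ and $C_0$. Thus $\Theta-t$ and all its $t$-derivatives are bounded, and $F(t)-t\ge2\pi/C$. Since $\int\partial_t\omega(t,\theta)\,d\theta=0$,
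\[
\log F'(t)=\int_0^{2\pi}\partial_t\omega(\Theta,\theta)\,d\theta
=\int_0^{2\pi}(\Theta-t)\int_0^1\partial_t^2\omega\big(t+\sigma(\Theta-t),\theta\big)\,d\sigma\,d\theta .
\]
It follows that $|F|_k=O(L^{-2})$ for every $k$. In (\ref{ret}) we may take $n=O(L)$. Inequality (\ref{comp}), which also holds on the line, gives $|F^n|_k=O(1/L)$. \epf

\noindent{\it Proof of Lemma~\ref{pulse}:} Take $Y=\widetilde Y=1$, $L=2\pi$ and $\omega=(1+a(t)z(\theta))^{-1}$, with $a$ so small that $C_0|a|\le1/2$. Then $F(t)-t\ge4\pi/3$, so $n=5$ suffices in (\ref{ret}). Every derivative of $\omega$ in $(t,a)$ is bounded uniformly in $z$, which gives the bounds on $G_z$.

Replacing $z$ by $\tilde z$ changes each of these derivatives by at most $C_j|z(\theta)-\tilde z(\theta)|$. Apply Gronwall's inequality to the difference of the two equations (\ref{side}) and to its derivatives. It shows that $F$, and hence $F^5$, changes by $O(\|z-\tilde z\|_{L^1})$ in every $C^k$ norm. \epf

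\end{document}
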